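# Beyond Dimension: Sharp Hausdorff Gauges through Nested Entropic Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Bedford–McMullen carpets with unequal rows have infinite Hausdorff measure in their dimension $\alpha$. Peres showed in 1994 that the measure stays infinite in the gauge $\delta^\alpha\exp(-c|\log\delta|/(\log|\log\delta|)^2)$ for small $c$, and vanishes when the exponent $2$ is lowered. This leaves open whether a transition occurs in $c$, and whether any gauge gives a positive $\sigma$-finite measure. We settle both questions by reading the dimension formula as a nested entropic Bellman equation and letting its risk parameter vary with the scale. The Donsker–Varadhan inequality then reduces positivity of the measure to a Riccati inequality. We obtain the critical constant in closed form, together with every iterated-logarithmic correction. We also prove that each Hausdorff measure, in any gauge, is either zero or non-$\sigma$-finite on the carpet. The threshold results hold for all multiplicative shifts of finite type with unequal row sums, and the dichotomy holds for the primitive ones.

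## 1 Introduction

Many classical fractals have an exact gauge, in which their Hausdorff measure is positive and finite. Two standard families behave differently: the self-affine carpets of Bedford (1984) and McMullen (1984), and the multiplicative shifts of Kenyon, Peres and Solomyak (2012). For a set of dimension $\alpha$, consider

$$
\varphi_c(\delta)=\delta^\alpha\exp\Big(-c\,\frac{|\log\delta|}{(\log|\log\delta|)^2}\Big).\tag{1}
$$

Peres (1994) proved that a carpet with unequal rows has infinite $\varphi_c$-measure when $c$ is small. He also proved that the measure is zero if $2$ is replaced by a smaller number. Peres and Solomyak (2013) proved the same for the multiplicative golden mean shift. These theorems do not decide the case of large $c$.

We approach the problem through risk-sensitive control. Both dimension formulas are values of a log-sum-exp recursion with the discount outside the logarithm. Tilting the optimal kernel by a small risk parameter $\beta$ costs entropy of order $\beta^2$. Letting $\beta$ decrease across scales gains entropy of order $-\beta'$. The critical gauge is determined by the best balance of these two terms.

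The paper establishes four results.

- **Oscillation test:** for regular gauges, the measure vanishes when an explicit second-order equation oscillates, and is non-$\sigma$-finite when a slightly perturbed equation does not (Theorem 1).
- **Sharp threshold:** the $\varphi_c$-measure is non-$\sigma$-finite for $c\le c_{\rm crit}$ and zero for $c>c_{\rm crit}$, with $c_{\rm crit}$ explicit. Every further iterated-logarithmic term is also determined (Corollary 1).
- **No exact gauge:** a carpet with unequal rows is null or non-$\sigma$-finite in every gauge, however irregular (Theorems 2 and 3).
- **Multiplicative shifts:** the first two results hold for every multiplicative shift of finite type with unequal row sums. The third holds when the matrix is also primitive (Theorem 3).

## 2 Related Work

The Hausdorff dimension of carpets is due to Bedford (1984) and McMullen (1984). Fan, Liao and Ma (2012) introduced the multiplicative golden mean shift. Kenyon, Peres and Solomyak (2012) computed the dimension of multiplicative shifts through a nonlinear fixed-point equation, which Fan, Schmeling and Wu (2016) and Ban, Hu, Lai and Liao (2024) extended. The fixed point and reference measure in Section 3 are those of McMullen and of Kenyon, Peres and Solomyak. Our results concern the corrections to their dimension formulas.

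Lalley and Gatzouras (1992) showed that positive finite measure in the dimension requires uniform rows. The closest results are those of Peres (1994) and Peres and Solomyak (2013), and to our knowledge they are the best available. Their lower bounds perturb the optimal measure by an amount of order $1/\log n$ at position $n$. We use that idea and optimize the perturbation. The matching upper bound must control every Frostman measure. Banaji and Kolossváry (2024) compute the intermediate dimensions of carpets by iterating a rate function, and also find an inverse-square logarithmic scale. Our Riccati inequality is a nonautonomous analogue of their iteration.

Nested risk criteria for Markov decision processes were developed by Ruszczyński (2010). Jonnalagadda, Namboori, Ganguly and Joseph (2026) study the entropic case for reinforcement learning. They combine the $\gamma$-contraction of its Bellman operator with the Donsker–Varadhan bound, a variance expansion in the risk parameter, and a comparison between varying and frozen risk schedules. We carry this combination over to Hausdorff measures.

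The oscillation threshold $1/(4\tau^2)$ goes back to Kneser. Its logarithmic refinements and the Riccati criterion are classical (Hartman, 1964, Chapter XI). Davies (1971) and Elekes and Keleti (2006) exhibit sets that are null or non-$\sigma$-finite for every translation-invariant measure. Theorem 2 also uses a large group of symmetries, formed here by sparse digit exchanges.

## 3 Staged Path Spaces

One model covers both families. Fix a finite directed graph on a state set $\mathcal S$ with a root $o$, in which every state has a successor. Let $\Omega$ be the set of paths $o\to s_0\to s_1\to\cdots$, and write $s_{-1}=o$. Fix a discount $\gamma\in(0,1)$, a base $b>1$, and a set $I$ of positive integers with

$$
N(t):=\#(I\cap[1,t])=\rho t+O(1),\qquad \rho>0.
$$

A point of $X=\Omega^I$ is a family of paths $x^i=(x^i_j)_{j\ge0}$. The site $(i,j)$ is *revealed* at time $i\gamma^{-j}$. The level-$t$ cell $Q_t(x)$ consists of the points that agree with $x$ at every site revealed by time $t$. Throughout, $\ell=\log(1/\gamma)$.

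A *gauge* is a positive nondecreasing function $\varphi$ on an interval $(0,\delta_0)$ with $\varphi(0+)=0$. Put $\varphi_n=\varphi(b^{-n})$. The net Hausdorff measure on $X$ is

$$
\mathcal N^\varphi(E)=\lim_{k\to\infty}\inf\Big\{\sum_r\varphi_{n_r}: E\subset\bigcup_r Q_{n_r}(x_r),\ n_r\in\mathbb N,\ n_r\ge k\Big\}.
$$

It is a Borel regular measure on the compact space $X$. Section 5 shows that it is comparable to Euclidean Hausdorff measure in our applications.

### 3.1 The Nested Entropic Operator

For $U:\mathcal S\to\mathbb R$, define an operator and a transition kernel by

$$
(\mathcal TU)(s)=\gamma\log\sum_{s':\,s\to s'}e^{U(s')},\qquad
p_U(s'\mid s)=e^{U(s')-\mathcal TU(s)/\gamma}\quad(s\to s').
$$

Under the measure $\mu_U$, the paths $x^i$ are independent Markov chains with kernel $p_U$. The occupation vector $A_t(x)\in\mathbb R^{\mathcal S}$ is defined by

$$
\langle A_t(x),f\rangle=\frac1t\sum_{(i,j):\ i\gamma^{-j}\le t}f(x^i_j).
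$$

It satisfies $\|A_t\|_1\le1/(1-\gamma)$.

**Lemma 1.** *The operator $\mathcal T$ is a $\gamma$-contraction in the sup-norm and has a unique fixed point $W$. For all $U$, $x$ and $t>0$,*

$$
\frac1t\log\mu_U(Q_t(x))=\langle A_t(x),U\rangle-\langle A_{\gamma t}(x),\mathcal TU\rangle-\frac{N(t)}{\gamma t}\,\mathcal TU(o).\tag{2}
$$

*Every path satisfies $-\sum_{j\ge0}\gamma^j\log p_W(s_j\mid s_{j-1})=W(o)/\gamma$.*

We write $P$ for the matrix of $p_W$, and set

$$
h=\rho W(o)/\gamma,\qquad \alpha=h/\log b.
$$

Appendix A proves the lemma.

### 3.2 The Nested Variance

Let $v$ be the risk-neutral value of the reward $W$, so that $v=W+\gamma Pv$. Write $\operatorname{Var}f=P(f^2)-(Pf)^2$. The two constants of the paper are

$$
\sigma^2=\rho\sum_{j\ge0}\gamma^j\,(P^j\operatorname{Var}v)(o),\qquad c_*=\frac{\sigma^2\ell^2}{2}.\tag{3}
$$

To interpret $\sigma^2$, let $V_\beta=\beta W+\gamma\log Pe^{V_\beta}$ be the scaled nested entropic value of $W$ at risk parameter $\beta$. Differentiating this equation twice shows that $\sigma^2$ is the second derivative of $\rho\log Pe^{V_\beta}(o)$ at $\beta=0$.

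## 4 Sharp Gauges

### 4.1 An Oscillation Test

**Assumption 1.** For large $n$, the gauge has the form $\varphi_n=\exp(-nh-nG(\log n))$. The function $G\ge0$ is continuously differentiable, with $G(\tau)=O(\tau^{-2})$ and $G'(\tau)=O(\tau^{-3})$.

A second-order linear equation is *nonoscillatory* if it has an eventually positive solution. Otherwise it is *oscillatory*, and every solution has arbitrarily large zeros.

**Theorem 1 (Oscillation test).** *Let $\sigma^2>0$ and let Assumption 1 hold.*

**(a) Infinite measure.** *If $4c_*z''+(G(\tau)+\tau^{-9/4})z=0$ is nonoscillatory, then $\mathcal N^\varphi$ is not $\sigma$-finite on $X$.*

**(b) Zero measure.** *If $4c_*z''+(G(\tau)-\tau^{-9/4})z=0$ is oscillatory, then $\mathcal N^\varphi(X)=0$.*

The perturbation $\tau^{-9/4}$ is negligible on every iterated-logarithmic scale. Let $\Pi_0(\tau)=\tau$ and $\Pi_{m+1}(\tau)=\tau\,\Pi_m(\log\tau)$. Thus $\Pi_1=\tau\log\tau$ and $\Pi_2=\tau\log\tau\log\log\tau$. For an integer $m\ge0$ and $\kappa\ge0$, put

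$$
G_{m,\kappa}=c_*\Big(\sum_{i=0}^{m-1}\Pi_i^{-2}+\kappa\,\Pi_m^{-2}\Big).
$$

**Corollary 1 (Thresholds at every order).** *Let $\sigma^2>0$ and*

$$
\varphi(\delta)=\delta^\alpha\exp\Big(-\frac{|\log\delta|}{\log b}\,G_{m,\kappa}(\log|\log\delta|)\Big).
$$

*Then $\mathcal N^\varphi$ is non-$\sigma$-finite on $X$ if $\kappa\le1$, and zero if $\kappa>1$. In particular, the threshold for the gauge (1) is*

$$
c_{\rm crit}=\frac{\sigma^2\log^2\gamma}{2\log b},\tag{4}
$$

*and the measure is non-$\sigma$-finite at $c=c_{\rm crit}$.*

Appendix B proves the theorem and the corollary.

### 4.2 Arbitrary Gauges

An irregular gauge may be very small on a sparse set of scales and large elsewhere. Theorem 1 does not apply to such gauges, and we use a different argument. Let $\mathrm{Unif}_{r,s}$ be the uniform law on the paths $o\to s_0\to\cdots\to s_r$ with $s_r=s$, whenever such paths exist.

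**Assumption 2.** There is a law $\lambda$ on $\Omega$ with two properties.

1. For each $j$, the law of $(s_0,\dots,s_j)$ under $\mathrm{Unif}_{r,s}$ converges to its law under $\lambda$ as $r\to\infty$, uniformly in $s$.
2. The law $\lambda$ differs from the Markov law with kernel $p_W$.

**Theorem 2 (No exact gauge).** *Let $\sigma^2>0$ and let Assumption 2 hold. For every gauge $\varphi$, the measure $\mathcal N^\varphi$ on $X$ is zero or non-$\sigma$-finite.*

If the measure were $\sigma$-finite, distant paths would have to follow $\lambda$. The Donsker–Varadhan slack between $\lambda$ and the optimal kernel then leaves too little entropy. Appendix C gives the proof.

## 5 Applications

A *Bedford–McMullen carpet* is determined by integers $2\le b<B$ and a nonempty digit set $\mathcal D\subset\{0,\dots,B-1\}\times\{0,\dots,b-1\}$:

$$
K=\Big\{\sum_{i\ge1}(\xi_iB^{-i},\,y_ib^{-i}):(\xi_i,y_i)\in\mathcal D\Big\}.
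$$

Let $n_y$ be the number of digits in row $y$. The carpet is *nonuniform* if the positive $n_y$ are not all equal.

A *multiplicative shift* is determined by an integer $q\ge2$ and a $b\times b$ zero-one matrix $M$ with no zero row:

$$
K=\Big\{\sum_{k\ge1}y_kb^{-k}:M(y_k,y_{qk})=1\text{ for all }k\Big\}.
$$

It is *nonuniform* if the row sums of $M$ are not all equal.

**Theorem 3.** *Let $K$ be a nonuniform carpet or a nonuniform multiplicative shift, coded as below. Then $\sigma^2>0$, and Theorem 1 and Corollary 1 hold for the Euclidean Hausdorff measure $\mathcal H^\varphi$ on $K$. If $K$ is a carpet, or if $M$ is primitive, then $\mathcal H^\varphi$ is zero or non-$\sigma$-finite on $K$ for every gauge $\varphi$.*

Appendix D gives the proof.

### 5.1 Carpets

Take $I=\{1,2,\dots\}$ and $\gamma=\log b/\log B$. The root leads to each nonempty row, each row leads to its digits, and each digit leads to an absorbing state. A level-$n$ cell fixes $y_1,\dots,y_n$ and $\xi_1,\dots,\xi_{\lfloor\gamma n\rfloor}$. It is McMullen's approximate square.

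Both $W$ and $v$ vanish at the digits and at the absorbing state. Both equal $\gamma\log n_y$ at row $y$. Hence $\alpha=\log_b\sum_yn_y^\gamma$, and (4) becomes

$$
c_{\rm crit}=\frac{\gamma^2\log^2\gamma}{2\log b}\,\operatorname{Var}(\log n_y),\qquad \Pr(y)\propto n_y^\gamma.\tag{5}
$$

For $b=2$, $B=3$ and row counts $(2,1)$, this gives $\alpha\approx1.3497$ and $c_{\rm crit}\approx0.00698$.

### 5.2 Multiplicative Shifts

Take $I=\{i:q\nmid i\}$, $\gamma=1/q$ and $x^i_j=y_{iq^j}$, so that $\rho=1-1/q$. The root leads to every symbol, and the other edges are given by $M$. A level-$n$ cell fixes $y_1,\dots,y_n$.

The golden mean shift has $b=q=2$ and the constraint $y_ky_{2k}=0$. Let $\theta\approx0.56984$ solve $\theta^3=(1-\theta)^2$. Then $W(0)=2W(1)=-\log\theta$ and $p_W(0\mid o)=p_W(0\mid0)=\theta$. The equation for $v$ gives $v(0)-v(1)=-\log\theta/(3-\theta)$.

The variance of $v$ is $\theta(1-\theta)(v(0)-v(1))^2$ at $o$ and at $0$, and it vanishes at $1$. The discounted occupation of $\{o,0\}$ is $4/(3-\theta)$. Therefore

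$$
c_{\rm crit}=\frac{\theta(1-\theta)\log^2\theta\,\log2}{(3-\theta)^3}\approx0.00374.
$$

## 6 Conclusion

The nested entropic operator determines more than the dimension of carpets and multiplicative shifts. Its curvature in the risk parameter gives the critical constant in Peres's gauge, and classical oscillation theory gives all the logarithmic corrections. For nonuniform carpets and nonuniform primitive shifts, no gauge yields a positive $\sigma$-finite measure.

Theorem 1 does not decide gauges for which its two equations have different oscillation behaviour. Theorem 3 does not give the dichotomy for imprimitive matrices. These cases, and sponges with several unrelated contraction ratios, remain for future work.

## A Bellman Operator and Standard Tools

In the proofs, $C$ and the implied constants may change between lines. They never depend on the level or the site. Measures on $\mathcal S$ are row vectors with the $\ell^1$ norm, and functions carry the sup-norm.

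### A.1 Proof of Lemma 1

The operator is monotone, and $\mathcal T(U+c)=\mathcal TU+\gamma c$ for constants $c$. These two properties give the contraction, and Banach's theorem gives $W$.

The logarithm of $\mu_U(Q_t(x))$ is the sum of $U(x^i_j)-\mathcal TU(x^i_{j-1})/\gamma$ over the sites revealed by time $t$. There are $N(t)$ such sites with $j=0$. For $j\ge1$, the site $(i,j)$ is revealed by time $t$ exactly when $(i,j-1)$ is revealed by time $\gamma t$. This proves (2).

Finally, $-\gamma^j\log p_W(s_j\mid s_{j-1})=\gamma^{j-1}W(s_{j-1})-\gamma^jW(s_j)$, and the sum telescopes. ∎

### A.2 Mass Distributions and the Riccati Criterion

The next two lemmas are standard. We include their proofs for completeness.

**Lemma 2 (Frostman's lemma and mass distribution).**

1. *If $\mathcal N^\varphi(X)>0$, there is a probability measure $\nu$ with $\nu(Q_n(x))\le C\varphi_n$ for all $x$ and all large $n$. It satisfies $\nu\le C\mathcal N^\varphi$.*
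2. *If a probability measure $\nu$ satisfies $\nu(Q_n(x))/\varphi_n\to0$ almost surely, then $\mathcal N^\varphi$ is not $\sigma$-finite.*

*Proof.* For part 1, choose $k$ and $\varepsilon>0$ such that every cover by cells of level at least $k$ costs at least $\varepsilon$. Apply the max-flow min-cut theorem to the tree of cells down to level $L$. It gives a measure of mass $\varepsilon$ that assigns at most $\varphi_n$ to each cell of level $n\in[k,L]$. Cells are open and closed, so a weak limit point as $L\to\infty$ keeps these bounds. Normalize it.

For part 2, let $E$ be Borel with $\mathcal N^\varphi(E)<\infty$. Let $E_k$ consist of the $x\in E$ with $\nu(Q_n(x))\le\varepsilon\varphi_n$ for all $n\ge k$. Summing over covers gives $\nu(E_k)\le\varepsilon\mathcal N^\varphi(E)$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives $\nu(E)=0$. Countably many such sets cannot cover $X$. ∎

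**Lemma 3 (Riccati criterion).** *Let $\Psi$ be continuous. If a locally Lipschitz function $R$ satisfies $R'+R^2+\Psi\le0$ almost everywhere on a half-line $[\tau_0,\infty)$, then $z''+\Psi z=0$ is nonoscillatory.*

*Proof.* Suppose that a solution vanishes at two points of the half-line. Integrating by parts between them gives

$$
0=\int(z'^2-\Psi z^2)\ge\int\big(z'^2+(R'+R^2)z^2\big)=\int(z'-Rz)^2.
$$

Hence $z'=Rz$ there, which forces $z\equiv0$. ∎

## B Proof of the Oscillation Test

### B.1 Infinite Measure

**Step 1 (Risk schedule).** Let $\Psi=(G+\tau^{-9/4})/(4c_*)$, and let $z$ be a positive solution of $z''+\Psi z=0$ on $[\tau_0,\infty)$. It is concave and positive, hence nondecreasing. Thus $R=z'/z$ satisfies $0\le R\le1/(\tau-\tau_0)$. The equation $R'=-R^2-\Psi$ and Assumption 1 give $R'=O(\tau^{-2})$ and $R''=O(\tau^{-3})$.

Choose $\beta\in C^2(\mathbb R)$ that vanishes on $(-\infty,0]$ and equals $2\ell R$ for large $\tau$. It has bounded variation. Since $4c_*=2\sigma^2\ell^2$, for large $\tau$ we have

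$$
\sigma^2\ell\beta'(\tau)+\tfrac12\sigma^2\beta(\tau)^2=-G(\tau)-\tau^{-9/4}.\tag{6}
$$

For a real number $\beta$, let $P_\beta$ be the matrix of $p_{W+\beta v}$. Its entries are

$$
P_\beta(s,s')=P(s,s')\,e^{\beta v(s')}\big/Pe^{\beta v}(s).
$$

Define $\nu$ by taking the paths to be independent, with $x^i$ a Markov chain with matrix $P_{\beta(\log i)}$.

**Step 2 (One path).** Let $k_\beta(s)=\mathrm{KL}(P_\beta(s,\cdot)\,\|\,P(s,\cdot))$. Define

$$
F_j(\beta)=(P_\beta^{j+1}W)(o),\qquad J_j(\beta)=(P_\beta^jk_\beta)(o).
$$

These are the expected reward and expected log-likelihood ratio at step $j$. Stochastic matrices have norm one. On bounded sets of $\beta$, the product rule therefore bounds the derivatives of order $e\le2$ of $F_j$ and $J_j$ by $C(j+1)^e$.

Taylor's theorem gives $k_\beta=\frac12\beta^2\operatorname{Var}v+O(|\beta|^3)$. Hence

$$
J_j(\beta)=\tfrac12\beta^2(P^j\operatorname{Var}v)(o)+O\big((j+1)|\beta|^3\big).\tag{7}
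$$

The function $g_\beta=\sum_j\gamma^jP_\beta^{j+1}W$ solves $g_\beta=P_\beta(W+\gamma g_\beta)$, and $W+\gamma g_0=v$. The derivative of $P_\beta v$ at zero is $\operatorname{Var}v$. Differentiating the equation gives $g_0'=\operatorname{Var}v+\gamma Pg_0'$. By (3),

$$
\rho\sum_j\gamma^jF_j'(0)=\sigma^2.\tag{8}
$$

**Step 3 (Summation over paths).** Put $t=e^\tau$. Summation by parts and $N(t)=\rho t+O(1)$ give

$$
\sum_{i\in I,\ i\le\gamma^jt}F_j(\beta(\log i))=\rho\int_0^{\gamma^jt}F_j(\beta(\log u))\,du+O(j+1).
$$

Use this for $j\le\tau/\ell$. For larger $j$ the sums are empty and the integrals total $O(1)$. Substituting $u=te^{-r}$ yields

$$
\mathbb E_\nu\langle A_t,W\rangle=\Phi_F(\tau)+O(\tau^2e^{-\tau}),\qquad
\Phi_F(\tau):=\rho\sum_j\int_{j\ell}^\infty F_j(\beta(\tau-r))\,e^{-r}\,dr.
$$

With $\Phi_J$ defined in the same way,

$$
\frac1t\,\mathbb E_\nu\log\frac{\nu(Q_t(x))}{\mu_W(Q_t(x))}=\Phi_J(\tau)+O(\tau^2e^{-\tau}).
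$$

**Step 4 (Freezing the schedule).** For $r\ge j\ell$ and large $\tau$, we have

$$
\begin{aligned}
F_j'(\beta(\tau-r))\,\beta'(\tau-r)&=F_j'(0)\,\beta'(\tau)+O\big((1+r)^4\tau^{-3}\big),\\
J_j(\beta(\tau-r))&=\tfrac12\beta(\tau)^2(P^j\operatorname{Var}v)(o)+O\big((1+r)^4\tau^{-3}\big).
\end{aligned}
$$

For $r\le\tau/2$, these follow from Step 2, the bound $j+1\le C(1+r)$, and the decay of $\beta,\beta',\beta''$. For $r>\tau/2$, the left sides and the main terms are $O(1+r)$, which the error term absorbs.

Differentiate $\Phi_F$ under the integral and use $\int_{j\ell}^\infty e^{-r}dr=\gamma^j$. Equations (3) and (8) give

$$
\Phi_F'(\tau)=\sigma^2\beta'(\tau)+O(\tau^{-3}),\qquad
\Phi_J(\tau)=\tfrac12\sigma^2\beta(\tau)^2+O(\tau^{-3}).
$$

Now apply (2) with $U=W$, followed by (6):

$$
\begin{aligned}
\frac1t\,\mathbb E_\nu\log\nu(Q_t(x))
&=-h+\Phi_F(\tau)-\Phi_F(\tau-\ell)+\Phi_J(\tau)+O(\tau^2e^{-\tau})\\
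&=-h-G(\tau)-\tau^{-9/4}+O(\tau^{-3}).
\end{aligned}
$$

**Step 5 (Concentration).** The variable $\log\nu(Q_n(x))$ is a sum of at most $n$ independent terms, one for each path. Each term is bounded by $C\log n$ in absolute value. By Hoeffding's inequality and the Borel–Cantelli lemma, the sum is eventually within $n^{2/3}$ of its mean, almost surely. Hence

$$
\log\frac{\nu(Q_n(x))}{\varphi_n}=-(1+o(1))\,\frac{n}{(\log n)^{9/4}}\longrightarrow-\infty
$$

almost surely. Lemma 2 proves part (a). ∎

### B.2 Zero Measure

We prove the contrapositive of part (b). Suppose that $\mathcal N^\varphi(X)>0$, and take $\nu$ from part 1 of Lemma 2.

**Step 1 (Variational inequality).** Let $H_t$ be the entropy of the level-$t$ partition under $\nu$. The function $t\mapsto t(h+G(\log t))$ is Lipschitz for large $t$. Therefore

$$
H_t\ge-\log(C\varphi_{\lfloor t\rfloor})\ge t\,(h+G(\log t))-C.
$$

Nonnegativity of relative entropy, which is the Donsker–Varadhan inequality in this setting, gives $H_t\le-\mathbb E_\nu\log\mu_U(Q_t(x))$ for every $U$.

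Take $t=\gamma^{-k}$ and $U=W+f$ with $\|f\|\le1$. Then $\mathcal TU=W+\gamma\log Pe^f$. Write

$$
a_k=\mathbb E_\nu A_{\gamma^{-k}},\qquad \pi_k=\rho\,\delta_o+\gamma a_{k-1},\qquad G_k=G(k\ell).
$$

Combining the two entropy bounds with (2) gives, for large $k$ and uniformly in $f$,

$$
G_k+\langle a_k-a_{k-1},W\rangle+\langle a_k,f\rangle-\langle\pi_k,\log Pe^f\rangle\le C_0\gamma^k.\tag{9}
$$

**Step 2 (Centering).** Put $\bar\pi=\rho\,\delta_o\sum_j\gamma^jP^j$ and $\bar a=\bar\pi P$. Then $\bar\pi=\rho\,\delta_o+\gamma\bar a$ and $\langle\bar\pi,\operatorname{Var}v\rangle=\sigma^2$. Define

$$
d_k=a_k-\bar a,\qquad u_k=\langle d_k,W\rangle,\qquad D_k=u_{k-1}-u_k+(C_0+1)\gamma^k.
$$

The vectors $d_k$ are bounded, and $\pi_k=\bar\pi+\gamma d_{k-1}$. Consequently

$$
e_k:=a_k-\pi_kP=d_k-\gamma d_{k-1}P.
$$

Insert $\log Pe^f=Pf+\frac12\operatorname{Var}f+O(\|f\|^3)$ into (9). We obtain

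$$
G_k+\gamma^k+\langle e_k,f\rangle-\tfrac12\langle\pi_k,\operatorname{Var}f\rangle\le D_k+C\|f\|^3.\tag{10}
$$

**Step 3 (A priori decay).** Taking $f=0$ shows that $D_k\ge\gamma^k$. Since $u_k$ is bounded, $\sum_kD_k$ converges. For large $k$ we may therefore take $f=\sqrt{D_k}\,\operatorname{sign}(e_k)$. This gives $\|e_k\|\le C\sqrt{D_k}$, and so

$$
\|d_k\|\le\gamma\|d_{k-1}\|+C\sqrt{D_k}.
$$

It follows that $d_k\to0$ and $u_k\to0$. Thus

$$
S_k:=\sum_{j>k}D_j=u_k+O(\gamma^k).
$$

Convexity of the square also gives $\|d_k\|^2\le\gamma\|d_{k-1}\|^2+C_1D_k$. Set $\Lambda_k=\|d_k\|^2+(C_1+1)S_k>0$. Then

$$
\Lambda_{k-1}-\Lambda_k\ge(1-\gamma)\|d_{k-1}\|^2+\gamma^k,\qquad
\Lambda_{k-1}\le C(\|d_{k-1}\|+\gamma^k).
$$

Hence $\Lambda_{k-1}^2\le C(\Lambda_{k-1}-\Lambda_k)$, which implies $1/\Lambda_k-1/\Lambda_{k-1}\ge1/C$. We conclude that

$$
S_k=O(k^{-1}),\qquad \|d_k\|=O(k^{-1/2}).\tag{11}
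$$

**Step 4 (The sharp tilt).** Put $w_k=\gamma\langle d_k,Pv\rangle$, so that $w_k=O(k^{-1/2})$. The equation $v=W+\gamma Pv$ and the bounds (11) give

$$
\langle e_k,v\rangle=u_k+w_k-w_{k-1},\qquad
\langle\pi_k,\operatorname{Var}v\rangle=\sigma^2+O(k^{-1/2}).
$$

Take $f=(S_k/\sigma^2)\,v$ in (10). For large $k$,

$$
G_k+\frac{S_k^2}{2\sigma^2}+\frac{S_k(w_k-w_{k-1})}{\sigma^2}\le D_k+O(k^{-5/2}).\tag{12}
$$

The third term is negligible after summation by parts:

$$
\sum_{j>k}S_j(w_j-w_{j-1})=-S_kw_k+\sum_{j>k}D_jw_{j-1}=O(k^{-3/2}).
$$

Summing (12) over the indices greater than $k$ therefore yields

$$
Y_k:=\sum_{j>k}\Big(G_j+\frac{S_j^2}{2\sigma^2}\Big)\le S_k+O(k^{-3/2}).\tag{13}
$$

**Step 5 (Riccati inequality).** We have $0\le Y_k=O(k^{-1})$ and $Y_{k-1}-Y_k=O(k^{-2})$. Squaring (13) gives $Y_k^2\le S_k^2+O(k^{-5/2})$.

Let $Y(\tau)$ be the piecewise linear function with $Y(k\ell)=Y_k$. On the interval $((k-1)\ell,k\ell)$,

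$$
-\ell Y'=G_k+\frac{S_k^2}{2\sigma^2},\qquad Y^2=Y_k^2+O(k^{-3}),\qquad G=G_k+O(k^{-3}).
$$

Thus $\ell Y'+Y^2/(2\sigma^2)+G\le C\tau^{-5/2}$ almost everywhere. With $R=Y/(2\sigma^2\ell)$, we obtain

$$
4c_*(R'+R^2)+G-\tau^{-9/4}\le0
$$

for almost every large $\tau$. By Lemma 3, the equation in part (b) is nonoscillatory. ∎

### B.3 Proof of Corollary 1

The equation $4c_*z''+G_{m,\kappa}z=0$ is nonoscillatory exactly when $\kappa\le1$. For $m=0$ it is Euler's equation, with exponents $(1\pm\sqrt{1-\kappa})/2$. For $m\ge1$, the substitution $z(\tau)=\sqrt\tau\,\tilde z(\log\tau)$ replaces $m$ by $m-1$.

The stated gauge satisfies Assumption 1 with

$$
G(\tau)=G_{m,\kappa}(\tau+\log\log b)=G_{m,\kappa}(\tau)+O(\tau^{-3}).
$$

If $\kappa\le1$, then $G+\tau^{-9/4}\le G_{m+1,1}$ eventually. If $\kappa>1$, then $G-\tau^{-9/4}\ge G_{m,(1+\kappa)/2}$ eventually. Sturm's comparison theorem and Theorem 1 give the two conclusions. The case $m=0$ is the gauge (1) with $c=\kappa c_*/\log b$. ∎

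## C Proof of Theorem 2

Suppose that $\mathcal N^\varphi$ is nonzero and $\sigma$-finite. There is then a finite Borel measure $\eta$ with the same Borel null sets. Let $\nu$ be the measure from part 1 of Lemma 2.

**Step 1 (Sparse exchanges).** Let $w$ and $w'$ be distinct path prefixes $(s_0,\dots,s_r)$ with the same last state. We claim that

$$
\nu(x^i\text{ begins with }w)-\nu(x^i\text{ begins with }w')\longrightarrow0\qquad(i\to\infty).\tag{14}
$$

Suppose not. After possibly interchanging $w$ and $w'$, the difference is at least some $\varepsilon>0$ along a sequence $(i_k)$ in $I$ with $i_{k+1}>\gamma^{-r}i_k$.

For $\omega\in\{0,1\}^{\mathbb N}$, let $g_\omega$ exchange the prefixes $w$ and $w'$ in each path $x^{i_k}$ with $\omega_k=1$. The common last state ensures that $g_\omega$ maps $X$ to itself. It is an involution, and it is jointly continuous in $(\omega,x)$.

For a given $n$, at most one $k$ satisfies $i_k\le n<\gamma^{-r}i_k$. For every other $k$, the prefix is fully revealed or fully hidden at time $n$. In the exceptional path, the revealed part of the image is unchanged or is an initial segment of $w$ or $w'$. Hence $g_\omega$ maps a level-$n$ cell into at most three level-$n$ cells, and

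$$
\mathcal N^\varphi(g_\omega E)\le3\,\mathcal N^\varphi(E)\qquad\text{for every }E\subset X.\tag{15}
$$

**Step 2 (Averaging the exchanges).** Let $\zeta_k(x)$ equal $1$ if $x^{i_k}$ begins with $w$, equal $-1$ if it begins with $w'$, and equal $0$ otherwise. Let $Z$ be the Borel set on which the averages $L^{-1}\sum_{k\le L}\zeta_k$ do not tend to zero.

We have $\zeta_k(g_\omega x)=(-1)^{\omega_k}\zeta_k(x)$. Choose $\omega$ by fair coin tosses. For each $x$, the strong law gives $g_\omega x\notin Z$ almost surely. Since $\eta$ is finite, Fubini's theorem provides an $\omega$ with $\eta(g_\omega Z)=0$. Applying (15) to $E=g_\omega Z$ gives $\mathcal N^\varphi(Z)=0$, and hence $\nu(Z)=0$.

Bounded convergence now gives $L^{-1}\sum_{k\le L}\mathbb E_\nu\zeta_k\to0$. Each term is at least $\varepsilon$, which is a contradiction. This proves (14).

**Step 3 (Limit law).** By (14), for each fixed $r$, the law of $(x^i_0,\dots,x^i_r)$ is within $o(1)$ of a mixture of the laws $\mathrm{Unif}_{r,s}$. Let $i\to\infty$ and then $r\to\infty$. Assumption 2 shows that every finite-dimensional marginal of $x^i$ converges to that of $\lambda$.

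**Step 4 (Entropy deficit).** Let $H_n$ be the entropy of the level-$n$ partition under $\nu$. Subadditivity and the chain rule give

$$
H_n\le\sum_{j\ge0}\ \sum_{i\in I,\ i\le\gamma^jn}H_\nu(x^i_j\mid x^i_0,\dots,x^i_{j-1}).
$$

The inner sum is at most $\gamma^jn\log|\mathcal S|$. Step 3, dominated convergence and the last identity of Lemma 1 yield

$$
\begin{aligned}
\limsup_n\frac{H_n}{n}&\le\rho\sum_j\gamma^jH_\lambda(s_j\mid s_{<j})\\
&=h-\rho\sum_j\gamma^j\,\mathbb E_\lambda\,\mathrm{KL}\big(\lambda(\cdot\mid s_{<j})\,\|\,p_W(\cdot\mid s_{j-1})\big)<h.
\end{aligned}
$$

The inequality is strict because $\lambda$ is not the Markov law with kernel $p_W$.

Since $H_n\ge-\log(C\varphi_n)$, we have $\varphi_n\ge e^{-nh}$ for all large $n$. Corollary 1 with $m=\kappa=0$ shows that $X$ is non-$\sigma$-finite in the gauge $\delta^\alpha$. It is therefore non-$\sigma$-finite for $\varphi$, contrary to our assumption. ∎

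## D Proof of Theorem 3

**Step 1 (Euclidean and net measures).** Let $\Gamma:X\to K$ be the coding map. In both families, distinct level-$n$ cells map into distinct closed boxes of a grid whose side lengths lie between $b^{-n}$ and $Cb^{-n}$. Each cell contains a bounded number of cells of the next level.

The image of a level-$n$ cell is covered by a bounded number of sets of diameter at most $b^{-n}$. Conversely, take a set of diameter $\delta\in[b^{-n-1},b^{-n})$. Its preimage is covered by a bounded number of level-$(n+1)$ cells, and $\varphi_{n+1}\le\varphi(\delta)$. The preimage of a point meets a bounded number of cells at every level, so it is null. Hence, for every gauge and every $E\subset K$,

$$
C^{-1}\mathcal N^\varphi(\Gamma^{-1}E)\le\mathcal H^\varphi(E)\le C\,\mathcal N^\varphi(\Gamma^{-1}E).
$$

Both nullity and failure of $\sigma$-finiteness pass from $X$ to $K$.

**Step 2 (Carpets).** Section 5.1 gives $\sigma^2=\gamma^2\operatorname{Var}(\log n_y)$, which is positive for a nonuniform carpet. For $r\ge2$, every path ends in the absorbing state, and $\mathrm{Unif}_{r,s}$ selects a digit uniformly. Thus $\lambda$ exists, and its row probabilities are proportional to $n_y$. Those of $p_W$ are proportional to $n_y^\gamma$. The two laws differ, so Assumption 2 holds.

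**Step 3 (Multiplicative shifts).** Suppose that $\sigma^2=0$. Then $\operatorname{Var}v(o)=0$, so $v$ is constant on the symbols. The same is true of $W=v-\gamma Pv$. The equation $W=\mathcal TW$ then forces equal row sums. Hence $\sigma^2>0$ for every nonuniform shift.

Now let $M$ be primitive, with Perron root $\Lambda$ and positive right eigenvector $\psi$. By the Perron–Frobenius theorem, the probability of an admissible prefix $(s_0,\dots,s_j)$ under $\mathrm{Unif}_{r,s}$ satisfies

$$
\frac{M^{r-j}(s_j,s)}{\sum_{s'}M^r(s',s)}\longrightarrow\frac{\Lambda^{-j}\psi(s_j)}{\sum_{s'}\psi(s')}\qquad(r\to\infty).
$$

The limit does not depend on $s$ and defines $\lambda$.

If $\lambda$ were the Markov law with kernel $p_W$, comparing the laws of $s_0$ would show that $e^W$ is proportional to $\psi$ on the symbols. Then $e^{W/\gamma}=Me^W=\Lambda e^W$, so $W$ would be constant on the symbols and the row sums would be equal. Thus Assumption 2 holds for every nonuniform primitive shift.

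Theorems 1 and 2, Corollary 1 and Step 1 complete the proof. ∎
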